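\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of uniform FDR control\\
for spike and slab empirical Bayes procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
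Castillo and Roquain proved that thresholding the $\ell$-values or the
$q$-values of an empirical Bayes spike and slab posterior controls the false
discovery rate (FDR) uniformly over sparse Gaussian sequences. This paper gives
a short, elementary and self-contained proof. The argument also improves both
bounds to their optimal form: the worst-case FDR of the $q$-value procedure is
asymptotically at most the nominal level itself, and the rate for the
$\ell$-value procedure holds without its $\log\log n$ factor.

\medskip\noindent
{\it MSC classification:} 62C12, 62G10.\\
{\it Keywords:} empirical Bayes, false discovery rate, self-consistency,
sparsity.
\end{abstract}

\section{Introduction}

\subsection{Context}

A common way to test many hypotheses at once is to fit a two-component mixture
to the data and to reject the nulls that look improbable under the fit. The
local false discovery rate \cite{ETST}, or $\ell$-value, and the $q$-value
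\cite{Storey} are the standard measures of this kind. Their error guarantees
are easy to derive when the parameter is really drawn from the prior. When the
parameter is fixed and arbitrary, the mixture is misspecified and its weight is
estimated from the data being tested. Control of the false discovery rate
\cite{BH} is then much less evident.

\subsection{Setting}

The observations are independent, with
\[
X_i\sim\mathcal N(\theta_{0,i},1),\qquad 1\le i\le n,
\]
and the $i$th null hypothesis is ``$\theta_{0,i}=0$''. The vector $\theta_0$
lies in the set $\ell_0[s_n]$ of vectors with at most $s_n$ nonzero entries.
Throughout, $s_n\le n^{\upsilon}$ for a fixed $\upsilon\in(0,1)$. The nonzero
entries may have any size.

\subsection{Known frequentist guarantees}

The main result in this setting is due to Castillo and Roquain
\cite[Theorems~1 and~2]{CR}. They use a spike and slab prior with a slab
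$\gamma$ of tail index $\kappa\in[1,2]$, and choose its weight $\hat w$ by
marginal maximum likelihood, following Johnstone and Silverman \cite{JS}. For a
cutoff $t\le3/4$ and $n\ge N_0(\gamma,\upsilon,t)$, they bound the supremum of
the FDR over $\ell_0[s_n]$ by
\begin{equation}\label{old}
C\,\frac{\log\log n}{(\log n)^{\kappa/2}},\qquad C\,t\log(1/t),\qquad C\,t,
\end{equation}
with $C=C(\gamma,\upsilon)$. The three bounds concern respectively the
$\ell$-value procedure, the $q$-value procedure, and a variant of the latter
that rejects nothing when $\hat w$ is very small.

For signals near or above the level $\sqrt{2\log(n/s_n)}$, finer results were
later obtained by Abraham, Castillo and Roquain \cite{ACR1,ACR2}, and
counterparts for the horseshoe prior by Banerjee, Castillo and Villers
\cite{BCV}. For control over the whole of $\ell_0[s_n]$, the proof in \cite{CR}
is the only one we know of.

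\subsection{Aim and results}

Our aim is to prove \eqref{old} by a direct argument. It gives somewhat more.
\begin{itemize}
\item Theorem~\ref{th1} bounds the FDR of the $\ell$-value procedure by a
multiple of $(\log n)^{-\kappa/2}$.
\item Theorem~\ref{th2} bounds the FDR of both $q$-value procedures by
$t+o(1)$.
\end{itemize}
As a complement, Theorem~\ref{th3} shows that the rate in the first bound and
the constant in the second are attained.

\subsection{Organisation}

Section~\ref{sec:prelim} sets up the procedures, Section~\ref{sec:main} states
the results and Section~\ref{sec:disc} comments on their scope. The proof of
Theorems~\ref{th1} and~\ref{th2} occupies Sections~\ref{sec:tools}
and~\ref{sec:proof}, with two one-dimensional lemmas proved in
Appendix~\ref{app:lem}. Appendix~\ref{app:sharp} proves Theorem~\ref{th3} and
plays no role in the main proof.

\subsection{Notation}

We write $\phi$ for the standard normal density and $\overline\Phi$ for its
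upper tail. The null and non-null indices form the sets
$\cH_0=\{i:\theta_{0,i}=0\}$ and $\cH_1=\{i:\theta_{0,i}\ne0\}$, and
$s=|\cH_1|$. The symbols $\P,\E$ refer to the law of the data under $\theta_0$,
and $\P_\mu,\E_\mu$ to a single variable $X\sim\mathcal N(\mu,1)$. For positive
quantities, $u\asymp v$ means that $u/v$ is bounded away from $0$ and $\infty$,
and $u\sim v$ that $u/v\to1$.

\subsection{Relation to earlier arguments}

The proof in \cite{CR} separates two cases, according to whether a perturbed
expected score equation has a root in a given range. When it does, $\hat w$ is
trapped between two implicitly defined numbers, which must then be shown to be
of the same order. This rests on matching upper and lower bounds for the mean
of the score and on expansions of three threshold functions, in about thirty
lemmas.

Here $\hat w$ is never localised. We compare the procedure with a step-down
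threshold built from the non-null observations alone, and for this an upper
bound on $\hat w$ suffices. The lower bound on $\hat w$, the implicit
equations, the two cases and the threshold expansions all disappear.

Several ingredients are borrowed. That the score equation balances true against
false discoveries is the guiding heuristic of \cite{CR}. The integrals in
Lemma~\ref{lem:mom} are simple relatives of those estimated in \cite{JS,CR},
and signals are also split at a fixed fraction of the threshold in \cite{CR}.
Step~3 below adapts the self-consistency method of Blanchard and Roquain
\cite{BR}, with true discoveries in place of all discoveries, and
Lemma~\ref{lem:BR} is their Lemma~3.2(i). Both lemmas are proved here in full.

\section{Preliminaries}\label{sec:prelim}

\subsection{Procedures and error rates}

A procedure is a measurable vector $\vphi=(\vphi_i)\in\{0,1\}^n$ depending on
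the data, where $\vphi_i=1$ stands for a rejection. With
$V_\vphi=\sum_{i\in\cH_0}\vphi_i$ and $S_\vphi=\sum_{i\in\cH_1}\vphi_i$, set
\[
\FDP=\frac{V_\vphi}{(V_\vphi+S_\vphi)\vee1},\qquad
\FDR(\theta_0,\vphi)=\E[\FDP],\qquad
\FNR(\theta_0,\vphi)=\frac{\E[s-S_\vphi]}{s\vee1}.
\]

\subsection{Prior, $\ell$-values and $q$-values}

Under the prior, the coordinates are independent, equal to $0$ with probability
$1-w$, and drawn from a density $\gamma$ otherwise. Let $g=\gamma*\phi$ and
\[
\rho=g/\phi,\qquad p(z)=2\overline\Phi(z),\qquad Q(z)=2\int_z^\infty g(x)\,dx .
\]
The $\ell$-value and the $q$-value of an observation $x$ are
\[
\ell(x;w)=\frac{1-w}{1-w+w\rho(x)},\qquad
q(x;w)=\frac{1-w}{1-w+w\,(Q/p)(|x|)} .
\]

\subsection{Assumptions}

The slab $\gamma$ is a positive symmetric density such that, for some
$\Lambda>0$ and $\kappa\in[1,2]$,
\begin{align}
|\log\gamma(x)-\log\gamma(y)|&\le\Lambda|x-y|,\qquad x,y\in\R,\label{A1}\\
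\textstyle\int_y^\infty\gamma(u)\,du&\asymp y^{\kappa-1}\gamma(y),
\qquad y\to\infty.\label{A2}
\end{align}
The Laplace ($\kappa=1$) and Cauchy ($\kappa=2$) densities are examples. In
\cite{CR}, $\gamma$ is also taken unimodal with $y^2\gamma(y)$ bounded. We do
not need these two conditions.

\subsection{Marginal maximum likelihood}

The estimator $\hat w$ maximises $\sum_i\log(1-w+w\rho(X_i))$ over $[1/n,1]$.
This function is almost surely strictly concave, with derivative
\[
\Psi(w)=\sum_{i=1}^n\frac{\rho(X_i)-1}{1+w(\rho(X_i)-1)} .
\]
Hence
\begin{equation}\label{what}
\hat w=\max\big(\{1/n\}\cup\{w\in[1/n,1]:\Psi(w)\ge0\}\big),
\end{equation}
a formula that we take as the definition on the exceptional null set.

\section{Main results}\label{sec:main}

The procedures {\tt EBayesL}, {\tt EBayesq} and {\tt EBayesq.0} of \cite{CR}
are, in this order, the three outputs below.

\begin{center}
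\fbox{\begin{minipage}{0.9\textwidth}
{\tt Input:} the data, a slab $\gamma$, a cutoff $t\in(0,1)$, a number
$\omega_n\ge0$.
\begin{enumerate}
\item Obtain $\hat w$ from \eqref{what}.
\item For each $i$, output
\[
\vphi^{\ell}_i=\ind{\ell(X_i;\hat w)\le t},\quad
\vphi^{q}_i=\ind{q(X_i;\hat w)\le t},\quad
\vphi^{q.0}_i=\vphi^q_i\,\ind{\hat w>\omega_n}.
\]
\end{enumerate}
\end{minipage}}
\end{center}

\noindent A specific sequence $\omega_n$ is used in \cite{CR}. Here it is
arbitrary.

\begin{theorem}\label{th1}
Assume \eqref{A1}--\eqref{A2} and $s_n\le n^\upsilon$ with $\upsilon\in(0,1)$.
There are $C$ and $N_0$, depending only on $(\gamma,\upsilon)$, such that for
all $n\ge N_0$ and $t\in(0,1)$,
\[
\sup_{\theta_0\in\ell_0[s_n]}\FDR(\theta_0,\vphi^\ell)
\le\frac{C}{(1-t)(\log n)^{\kappa/2}} .
\]
\end{theorem}

\begin{theorem}\label{th2}
Under the same assumptions, for every $t\in(0,1)$ and
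$\vphi\in\{\vphi^q,\vphi^{q.0}\}$,
\[
\limsup_{n\to\infty}\ \sup_{\theta_0\in\ell_0[s_n]}\FDR(\theta_0,\vphi)\le t .
\]
\end{theorem}

\begin{corollary}[Theorems~1 and~2 of \cite{CR}]
The three bounds \eqref{old} hold for $t\le3/4$ and
$n\ge N_0(\gamma,\upsilon,t)$, with $C=C(\gamma,\upsilon)$.
\end{corollary}

Indeed, $1/(1-t)\le4$ gives the first bound. Theorem~\ref{th2}, applied with
$s_n=\lfloor n^\upsilon\rfloor$, bounds the other two suprema by $2t$ for
$n\ge N_0(\gamma,\upsilon,t)$, and $2t\le7t\log(1/t)$.

\medskip
To see that the theorems are sharp, fix $a>1$. Let $\cL_0[s_n]$ be the set of
vectors with exactly $s_n$ nonzero entries, each at least
$a\sqrt{2\log(n/s_n)}$ in absolute value.

\begin{theorem}\label{th3}
Under the same assumptions, let $s_n\to\infty$ and fix $t\in(0,1)$. Uniformly
over $\theta_0\in\cL_0[s_n]$:
\begin{itemize}
\item[(i)] $\FDR(\theta_0,\vphi^q)\to t$, and the FNR of $\vphi^\ell$ and of
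$\vphi^q$ tends to $0$;
\item[(ii)] if $s_n/(\log n)^{\kappa/2}\to\infty$, then
$\FDR(\theta_0,\vphi^\ell)\asymp(\log n)^{-\kappa/2}$.
\end{itemize}
\end{theorem}

Part (i) is known \cite[Theorems~3 and~4]{CR}. It is included because it comes
with the proof of (ii) at no extra cost.

\section{Discussion}\label{sec:disc}

The simulations of \cite{CR} show the FDR of $\vphi^q$ rising above $t$ for
signals of intermediate size, and it is asked there whether this excess
survives as $n$ grows. By Theorem~\ref{th2} it does not, under polynomial
sparsity. Some remainder is unavoidable, since for the quasi-Cauchy slab and
strong signals the FDR can approach $t$ from above
\cite[Theorems~2 and~3]{ACR1}. It is also pointed out in
\cite[Section~3.3]{ACR1} that the $\ell$-value rate in \eqref{old} had no
matching lower bound. Theorems~\ref{th1} and~\ref{th3}(ii) identify the exact
order.

The proofs use only that $g$ is a symmetric density, that $\rho$ increases on
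$[0,\infty)$, that $\log g$ is Lipschitz and that $Q(z)\asymp z^{\kappa-1}g(z)$.
They therefore cover the extension, noted in \cite{CR}, to densities $g$ that
are not convolutions. We do not treat sparsities $s_n=n^{1-o(1)}$.

\section{Preliminaries for the proofs}\label{sec:tools}

From now on,
\[
L=(\log n)^{\kappa/2},\qquad \lambda=\frac t{1-t},\qquad
f(x)=\frac x{1+x}\quad(x>-1).
\]
The function $f$ is increasing and concave, $f(x)\le\min(x,1)$, and
$f(\lambda)=t$.

\subsection{Monotonicity of the procedures}\label{sec:mono}

By symmetry of $\gamma$, the function
$\rho(x)=\int\cosh(xu)e^{-u^2/2}\gamma(u)\,du$ is even and increases to
infinity on $[0,\infty)$. So $(Q/p)(z)=\E_0[\rho(X)\mid|X|\ge z]$ is
nondecreasing in $z\ge0$, and is at least $\rho(z)$. Both $\vphi^\ell$ and
$\vphi^q$ thus have the form
\begin{equation}\label{form}
\vphi_i=\ind{\lambda\,\hat w\,h(|X_i|)\ge1-\hat w}
\end{equation}
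with $h$ nondecreasing: $h=\rho$ for $\ell$-values and $h=Q/p$ for $q$-values.
Moreover $\Psi(w)$ is nondecreasing in each $|X_j|$. By \eqref{what} and
\eqref{form}, so are $\hat w$ and every $\vphi_i$.

\subsection{Tail estimates}

The ratio $p(z)/\phi(z)=2\int_0^\infty e^{-zu-u^2/2}du$ decreases on $\R$. The
classical bounds on Mills' ratio read
\begin{equation}\label{mills}
\phi(z)/z\le p(z)\le2\phi(z)/z,\qquad z\ge1 .
\end{equation}
Inserting \eqref{A1} in $g(x)=\int\gamma(x-u)\phi(u)\,du$ shows that $\log g$
is $\Lambda$-Lipschitz and that $g\asymp\gamma$ on $\R$. Consequently
$Q(z)\asymp z^{\kappa-1}g(z)$ as $z\to\infty$, by \eqref{A2}. These facts also
give
\begin{equation}\label{shift}
p(z+d)\le e^{-zd}p(z),\qquad Q(z+d)\ge e^{-\Lambda d}Q(z),\qquad z,d\ge0 .
\end{equation}

The thresholds in the main proof all belong to
\[
I_n=\{z\ge0:\ (\log n)^{-2}\le np(z)\le n^\upsilon(\log n)^2\}.
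\]
As $\log(1/p(z))\sim z^2/2$, we have $(1-\upsilon)\log n\le z^2\le3\log n$ on
$I_n$ for large $n$. Uniformly over $y,z\in I_n$, and with
$C_0=C_0(\gamma,\upsilon)$,
\begin{gather}
Q(z)\to0\quad\text{and}\quad Q(z)=n^{-o(1)},\label{R1}\\
\frac1{C_0L}\le\frac{\rho(z)p(z)}{Q(z)}\le\frac{C_0}L,\label{R2}\\
Q(y)\sim Q(z)\quad\text{if}\quad L^{-2}\le p(y)/p(z)\le L^2.\label{R3}
\end{gather}
For \eqref{R1}, use $Q(z)\ge e^{-\Lambda z}$. For \eqref{R2}, use
$\rho(z)p(z)\asymp g(z)/z\asymp z^{-\kappa}Q(z)$. For \eqref{R3}, the first
inequality in \eqref{shift} gives $|y-z|\le2\log L/\min(y,z)\to0$, and the
second one concludes.

\section{Proof of the main results}\label{sec:proof}

\subsection{Notation}

For $y,z\ge0$, let
\begin{align*}
S(z)&=\sum_{i\in\cH_1}\ind{|X_i|\ge z},&
U(z)&=\sum_{i\in\cH_1}\rho(X_i)\ind{|X_i|<z},\\
V(y)&=\sum_{i\in\cH_0}\ind{|X_i|\ge y},&
T(y)&=\sum_{i\in\cH_0}(1-\rho(X_i))\ind{|X_i|<y}.
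\end{align*}
If $\hat w>1/n$, then
$0\le\hat w\Psi(\hat w)=\sum_if\big(\hat w(\rho(X_i)-1)\big)$. Apply $f\le1$ to
the terms counted in $S(z)$ or $V(y)$, and $f(x)\le x$ to the others. This
gives, for all $y,z\ge0$,
\begin{equation}\label{score}
\hat w\,\big(T(y)-U(z)\big)\le S(z)+V(y)\qquad\text{whenever }\hat w>1/n .
\end{equation}
Apart from monotonicity, this is the only property of $\hat w$ used in this
section.

\subsection{Heuristic}

This paragraph is only a guide to the proof. Take $y$ slightly above $z$. Then
$T(y)\approx nQ(z)$, while $V(y)$ and $U(z)$ should be negligible, so
\eqref{score} says roughly that $n\hat wQ(z)\le S(z)$. If the $q$-value
procedure rejects at $z$, then roughly $p(z)\le\lambda\hat wQ(z)$, and hence
$np(z)\le\lambda S(z)$. There are then at most $\lambda$ false discoveries per
true one, which corresponds to an FDP of $f(\lambda)=t$. For $\ell$-values,
\eqref{R2} gains a factor $1/L$. We make this precise at one threshold $Z$,
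chosen independently of the null observations.

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

Fix $\eps\in(0,1/8)$, and let $\theta_0\in\ell_0[s_n]$ and $\alpha\in[1/L,L]$.
In Steps 1--3, the constants $c,C>0$, the $o(1)$ terms and the meaning of
``large $n$'' depend only on $(\gamma,\upsilon,\eps)$, and $n$ is taken large.
Define $z_0>\dots>z_s$ in $I_n$, an index $K$ and a threshold $Z$ by
\[
np(z_k)=\alpha(k+\eps),\qquad K=\min\{k\ge0:S(z_k)\le k\},\qquad Z=z_K .
\]
The index exists because $S(z_s)\le s$. Both $K$ and $Z$ are measurable with
respect to $\cF=\sigma(X_i:i\in\cH_1)$.

\subsubsection{Step 1: the non-null observations below $Z$ are negligible}

We show that the event $\cA_\alpha=\{U(Z)\le\eps nQ(Z)\}\in\cF$ satisfies
\begin{equation}\label{step1}
\P(\cA_\alpha^c)\le2e^{-c\alpha L}.
\end{equation}
Let $\delta=(1-\upsilon)/6$ and $\eta=\delta/16$. Fix $k\le s$ and write
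$z=z_k$. For $i\in\cH_1$, put $W_i=\eta\rho(X_i)/\rho(z)$ if $|X_i|<z$, and
$W_i=-1$ otherwise. Using $e^x\le1+2x$ on $[0,1]$ and $e^{-1}\le1/2$, and then
Lemma~\ref{lem:mom}(i),
\[
\E e^{W_i}\le1+\frac{2\eta}{\rho(z)}\E\big[\rho(X_i)\ind{|X_i|<z}\big]
-\frac12\P(|X_i|\ge z)
\le1+\frac{2\eta\,e^{\delta z^2}}{\rho(z)} .
\]
By \eqref{R1}, $se^{\delta z^2}\le n^{(1+\upsilon)/2}\le\eps nQ(z)/4$. The $W_i$
are independent with sum $\eta U(z)/\rho(z)-S(z)$, so Markov's inequality for
$\exp(\sum_iW_i)$ yields
\[
\P\big(S(z)\le k,\ U(z)>\eps nQ(z)\big)
\le\exp\Big(k-\frac{\eta\eps\,nQ(z)}{2\rho(z)}\Big)
\le\exp\big(k-c_1\alpha L(k+\eps)\big),
\]
where the last step uses \eqref{R2} and $c_1=\eta\eps/(2C_0)$. The union of
these events over $k$ contains $\cA_\alpha^c$. If $c_1\alpha L\ge2$, summing
gives \eqref{step1} with $c=c_1\eps$. If $c_1\alpha L<2$, the right side of
\eqref{step1} exceeds $1$.

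\subsubsection{Step 2: an upper bound on $\hat w$}

We show that
\begin{equation}\label{step2}
\P(\cB_\alpha^c\mid\cF)\le\frac CL\ \text{ on }\cA_\alpha,\qquad\text{where}\quad
\cB_\alpha=\Big\{\frac{\hat w}{1-\hat w}<\frac{1+4\eps}\alpha\,
\frac{p(Z)}{Q(Z)}\Big\}.
\end{equation}
For a fixed $y\in I_n$, integration of $\phi-g$ over $(-y,y)$ and \eqref{R1}
give
\begin{equation}\label{mean}
\E T(y)=(n-s)\big(Q(y)-p(y)\big)\sim nQ(y).
\end{equation}
By Lemma~\ref{lem:mom}(ii),
\begin{equation}\label{var}
\operatorname{Var}T(y)\le n\E_0\big[(1-\rho(X))^2\ind{|X|<y}\big]
\le n+8n\rho(y)^2p(y)\le C\,\frac{(nQ(y))^2}{L^2\,np(y)} .
\end{equation}
The last inequality follows from \eqref{R2}. The term $n$ is absorbed because
the final fraction is at least $n^{2-\upsilon-o(1)}$.

Now condition on $\cF$. This fixes $K$ and $Z$ and leaves the law of the null
observations unchanged. Define $Y\in I_n$ by $np(Y)=(K+\eps)/L$. Since
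$p(Z)/p(Y)=\alpha L\in[1,L^2]$, we have $Q(Y)\sim Q(Z)$ by \eqref{R3}. Also
$L^2np(Y)\ge\eps L$. The inequalities of Chebyshev and Markov therefore give
\[
\P\big(T(Y)<(1-\eps)nQ(Z)\mid\cF\big)\le\frac CL,\qquad
\P\big(V(Y)>\eps(K+\eps)\mid\cF\big)\le\frac1{\eps L}.
\]
Suppose that $\cA_\alpha$ occurs and that neither of these two events does. As
$S(Z)\le K$, inequality \eqref{score} at $(y,z)=(Y,Z)$ shows that
\[
\hat w\le\frac{1+\eps}{1-2\eps}\cdot\frac{K+\eps}{nQ(Z)}
=\frac{1+\eps}{1-2\eps}\cdot\frac{p(Z)}{\alpha Q(Z)} .
\]
This also holds when $\hat w=1/n$, since $Q(Z)\le\eps$ by \eqref{R1}. The bound
is at most $n^{\upsilon-1+o(1)}=o(1)$, and $(1+\eps)/(1-2\eps)<1+4\eps$. So
$\cB_\alpha$ occurs, which proves \eqref{step2}.

\subsubsection{Step 3: self-consistency}

Let $\vphi$ be either procedure in \eqref{form}, and let
$\cD_\alpha=\{\lambda\hat wh(Z)<1-\hat w\}$ be the event that the value $Z$
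lies outside its rejection region. We show that
\begin{equation}\label{step3}
\E[\FDP\,\mathbf 1_{\cD_\alpha}\mid\cF]\le(1+\eps)f(\alpha).
\end{equation}
Suppose that $\cD_\alpha$ occurs and $\vphi_i=1$, and put $k=S_\vphi$. If
$k\ge K$, then $|X_i|>Z\ge z_k$. If $k<K$, then $S(z_k)>k\ge S(|X_i|)$, by
minimality of $K$ and because every $j$ with $|X_j|\ge|X_i|$ is rejected. In
both cases $|X_i|>z_k$, so that
\[
p(|X_i|)\le H:=\alpha(S_\vphi+\eps)/n .
\]
For $i\in\cH_0$, the variable $p(|X_i|)$ is uniform and independent of the
other observations. When those are held fixed, $H$ is a nonincreasing function
of $p(|X_i|)$, by Section~\ref{sec:mono}. Lemma~\ref{lem:BR} thus gives
\[
\E\Big[\frac{V_\vphi\mathbf 1_{\cD_\alpha}}{S_\vphi+\eps}\Bigm|\cF\Big]
\le\frac\alpha n\sum_{i\in\cH_0}
\E\Big[\frac{\ind{p(|X_i|)\le H}}H\Bigm|\cF\Big]\le\alpha .
\]
Since $V_\vphi$ is either $0$ or at least $1$, we have
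$\FDP\le(1+\eps)f\big(V_\vphi/(S_\vphi+\eps)\big)$. Jensen's inequality now
gives \eqref{step3}.

\subsubsection{Combining the steps}

By \eqref{step2} and \eqref{step3}, for every $\alpha\in[1/L,L]$ such that
$\cB_\alpha\subset\cD_\alpha$,
\begin{equation}\label{final}
\E[\FDP\mid\cF]\le(1+\eps)f(\alpha)+C/L\qquad\text{on }\cA_\alpha .
\end{equation}

\paragraph{$q$-value part.}
Here $h=Q/p$, so $\cB_\alpha=\cD_\alpha$ for $\alpha=(1+4\eps)\lambda$. This
$\alpha$ lies in $[1/L,L]$ for large $n$. By \eqref{final} and \eqref{step1},
\[
\sup_{\theta_0\in\ell_0[s_n]}\FDR(\theta_0,\vphi^q)
\le(1+\eps)f\big((1+4\eps)\lambda\big)+C/L+2e^{-c\lambda L}.
\]
As $n\to\infty$ and then $\eps\to0$, the right side tends to $f(\lambda)=t$.
The FDP of $\vphi^{q.0}$ equals either that of $\vphi^q$ or $0$, so
Theorem~\ref{th2} is proved.

\paragraph{$\ell$-value part.}
Take $\eps=1/10$. Here $h=\rho$, so \eqref{R2} shows that
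$\cB_\alpha\subset\cD_\alpha$ whenever
$\alpha L\ge j_0:=\lceil2C_0\lambda\rceil$. Let $J$ be the first integer
$j\ge j_0$ such that either $j>L$ or $\cA_{j/L}$ occurs. It is
$\cF$-measurable, and
\[
\E[\FDP\mid\cF]\le(2J+C)/L ,
\]
by \eqref{final} if $J\le L$, and trivially otherwise. By \eqref{step1},
$\P(J>j)\le2e^{-cj}$ for all $j\ge j_0$, so $\E J\le j_0+C$. Hence
$\FDR(\theta_0,\vphi^\ell)\le C(1+\lambda)/L$, where $1+\lambda=1/(1-t)$.
Theorem~\ref{th1} is proved. \qed

\appendix

\section{Intermediate lemmas}\label{app:lem}

\begin{lemma}\label{lem:mom}
Let $\delta>0$ and $z\ge\max(1,8\Lambda,2\Lambda/\delta)$. Then
\begin{itemize}
\item[(i)] $\E_\mu[\rho(X)\ind{|X|<z}]\le
e^{\delta z^2}+(4/\delta)\,\rho(z)\,\P_\mu(|X|\ge z)$ for every $\mu\in\R$;
\item[(ii)] $\E_0[\rho(X)^2\ind{|X|<z}]\le8\rho(z)^2p(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts use $g(x)\le g(z)e^{\Lambda(z-x)}$ for $x\le z$.

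(i) By symmetry, take $\mu\ge0$. The left side is
$\int_{-z}^zg(x)e^{\mu x-\mu^2/2}dx$, which is at most $e^{\delta z^2}$ if
$\mu\le\delta z$. If $\mu>\delta z$, then $\mu-\Lambda\ge\delta z/2$ and the
integral is at most
\[
g(z)e^{\mu z-\mu^2/2}\int_{-\infty}^ze^{-(\mu-\Lambda)(z-x)}dx
\le\frac2{\delta z}\,\rho(z)\,\phi(z-\mu).
\]
As $\phi/p$ increases on $\R$, \eqref{mills} gives
$\phi(z-\mu)\le z\,p(z-\mu)=2z\,\P_\mu(X\ge z)$.

(ii) For $0\le x\le z$ we have $\phi(z)/\phi(x)\le e^{-z(z-x)/2}$. Since
$2\Lambda\le z/4$, the left side is
\[
2\int_0^z\frac{g(x)^2}{\phi(x)}\,dx
\le2\rho(z)^2\phi(z)\int_0^ze^{-z(z-x)/4}dx\le8\rho(z)^2\,\frac{\phi(z)}z ,
\]
and \eqref{mills} concludes.
\end{proof}

\begin{lemma}[Blanchard and Roquain \cite{BR}]\label{lem:BR}
If $\xi$ is uniform on $(0,1)$ and $H:(0,1)\to(0,\infty)$ is nonincreasing,
then $\E[\ind{\xi\le H(\xi)}/H(\xi)]\le1$.
\end{lemma}

\begin{proof}
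The set $\{u:u\le H(u)\}$ is an interval with endpoints $0$ and some $u^*>0$.
For $u<v<u^*$ we have $H(u)\ge H(v)\ge v$. Thus $H\ge u^*$ on $(0,u^*)$, and
$\int_0^{u^*}du/H(u)\le1$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{app:sharp}

It is enough to consider an arbitrary sequence of vectors
$\theta_0\in\cL_0[s_n]$, so that $s=s_n$. Fix $\eps\in(0,1/2)$ and $b\in(1,a)$.
Define $z\in I_n$ and $w$ by
\[
np(z)=s,\qquad nwQ(z)=(1-\eps)s .
\]
Then $z^2\sim2\log(n/s)$. By \eqref{R1}, $w\to0$ and $w\ge s/n$ for large $n$,
so
\begin{equation}\label{big}
w\rho(bz)\ge(s/n)\,\rho(0)\,e^{b^2z^2/2-\Lambda bz}\to\infty .
\end{equation}
Also $\max_{i\in\cH_1}\P(|X_i|<bz)\to0$, and hence $S(bz)=s-o_\P(s)$.

\paragraph{A lower bound on $\hat w$.}
Write $w\Psi(w)=\sum_if(x_i)$ with $x_i=w(\rho(X_i)-1)\ge-w$. Every term is at
least $f(-w)=o(1)$, and those with $|X_i|\ge bz$ are $1-o(1)$ by \eqref{big}.
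So the non-null terms sum to at least $s-o_\P(s)$.

The null terms with $|X_i|\ge z$ are nonnegative for large $n$. For the other
null terms use $f(x)\ge x-2x^2$, valid for $x\ge-1/2$. The null terms then sum
to at least
\[
-wT(z)-2w^2\sum_{i\in\cH_0}(1-\rho(X_i))^2\ind{|X_i|<z}.
\]
By \eqref{mean}, $\E[wT(z)]\sim(1-\eps)s$. By \eqref{var}, the variance of the
first term and the mean of the second are $O(s/L^2)$. Altogether
$w\Psi(w)\ge\eps s-o_\P(s)$, and \eqref{what} gives $\P(\hat w\ge w)\to1$.

\paragraph{Conclusion.}
On $\{\hat w\ge w\}$, the procedure \eqref{form} rejects every $i$ with
$|X_i|\ge y$ as soon as $\lambda wh(y)\ge1$. By \eqref{big} and $h\ge\rho$,
this applies to $y=bz$ for large $n$. So both false negative rates tend to $0$.

Next define $y\in I_n$ by $np(y)=\alpha s$, where
\[
\alpha=(1-2\eps)\lambda\ \text{ for }\vphi^q,\qquad
\alpha=(1-2\eps)\lambda/(C_0L)\ \text{ for }\vphi^\ell .
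\]
By \eqref{R3}, $wQ(y)/p(y)\sim(1-\eps)/\alpha$. Together with \eqref{R2}, this
gives $\lambda wh(y)\ge1$ for large $n$ in both cases. Hence
$\FDP\ge V(y)/(V(y)+s)$ with probability tending to $1$. The assumptions ensure
$\alpha s\to\infty$, so the binomial variable $V(y)$ equals
$\alpha s(1+o_\P(1))$, and
\[
\FDR(\theta_0,\vphi)\ge(1-o(1))f(\alpha).
\]
For $\vphi^q$, let $\eps\to0$ and combine with Theorem~\ref{th2}. For
$\vphi^\ell$, note that $f(\alpha)\asymp1/L$ and combine with
Theorem~\ref{th1}. \qed

\begin{thebibliography}{9}

\bibitem{ACR1}
K.~Abraham, I.~Castillo and \'E.~Roquain.
Empirical Bayes cumulative $\ell$-value multiple testing procedure for sparse
sequences. {\it Electron. J. Stat.} 16, 2022. arXiv:2102.00929.

\bibitem{ACR2}
K.~Abraham, I.~Castillo and \'E.~Roquain.
Sharp multiple testing boundary for sparse sequences.
{\it Ann. Statist.} 52, 2024. arXiv:2109.13601.

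\bibitem{BCV}
S.~Banerjee, I.~Castillo and F.~Villers.
Multiple testing with the horseshoe. arXiv:2606.30375, 2026.

\bibitem{BH}
Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to
multiple testing. {\it J. Roy. Statist. Soc. Ser. B} 57:289--300, 1995.

\bibitem{BR}
G.~Blanchard and \'E.~Roquain.
Two simple sufficient conditions for FDR control.
{\it Electron. J. Stat.} 2:963--992, 2008.

\bibitem{CR}
I.~Castillo and \'E.~Roquain.
On spike and slab empirical Bayes multiple testing.
{\it Ann. Statist.} 48:2548--2574, 2020. arXiv:1808.09748.

\bibitem{ETST}
B.~Efron, R.~Tibshirani, J.~D. Storey and V.~Tusher.
Empirical Bayes analysis of a microarray experiment.
{\it J. Amer. Statist. Assoc.} 96:1151--1160, 2001.

\bibitem{JS}
I.~M. Johnstone and B.~W. Silverman.
Needles and straw in haystacks: empirical Bayes estimates of possibly sparse
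sequences. {\it Ann. Statist.} 32:1594--1649, 2004.

\bibitem{Storey}
J.~D. Storey.
The positive false discovery rate: a Bayesian interpretation and the $q$-value.
{\it Ann. Statist.} 31:2013--2035, 2003.

\end{thebibliography}

\end{document}
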